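# A Tight Lower Bound on Feature Sketching for Logistic Regression Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression is often fitted to data with far more features than observations, and the features are then commonly sampled or projected. Chowdhury and Ramuhalli asked whether, in this regime, the estimated probabilities can be approximated to within $\varepsilon$ times the discrepancy of the full model. We determine the sketch size that this requires. Consider ridge-penalized models with $n$ observations, effective dimension at most $k$ and root-mean-square residual at least $\rho$, and put $\Gamma=\min\{\sqrt n,1/\rho\}\log(e/\rho)$. A Gaussian sketch with $O(k\Gamma/\varepsilon^2)$ columns suffices. Conversely, any algorithm that reads adaptively chosen linear combinations of the features needs $\Omega(k\Gamma/\varepsilon^2)$ of them when $k\le n^{0.99}$, and at most a factor $O(\log k)$ fewer for larger $k$. This holds even for estimating the discrepancy alone. For models with discrepancy at least one, the answer is therefore $\tilde\Theta(n^{3/2}/\varepsilon^2)$, although first-order perturbation theory predicts $\tilde O(n/\varepsilon^2)$.

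## 1 Introduction

Logistic regression is a standard model for binary responses, valued because it returns probabilities as well as classes. In genomics, imaging and similar applications, the number of features $d$ greatly exceeds the number of observations $n$. Such data are typically separable, so the likelihood must be penalized.

Formally, let $X\in\mathbb R^{n\times d}$, $y\in\{0,1\}^n$ and $\lambda>0$, and define

$$\beta^*=\arg\max_\beta\ \sum_{i=1}^n\Big(y_iX_{i*}\beta-\log\big(1+e^{X_{i*}\beta}\big)\Big)-\frac\lambda2\|\beta\|^2. \tag{1}$$

The *estimated probabilities* are $p^*=\sigma(X\beta^*)$, where $\sigma(z)=1/(1+e^{-z})$ acts entrywise. The *discrepancy* is $\|y-p^*\|$. Studying row sampling for $n\gg d$, Chowdhury and Ramuhalli [2] proposed the accuracy requirement

$$\|\hat p-p^*\|\le\varepsilon\|y-p^*\|. \tag{2}$$

It implies that $\hat R=\|y-\hat p\|$ satisfies

$$\big|\hat R-\|y-p^*\|\big|\le\varepsilon\|y-p^*\|. \tag{3}$$

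They left open whether such bounds hold for $n\ll d$, and they also asked about random projections. We treat the regime $n\ll d$, for both sampling and projections. The direct analogue of their sample size would be $O(n/\varepsilon^2)$ features. *Is that many enough? If not, what is the smallest sketch from which eqn. (2) or (3) can be achieved?*

### 1.1 Our Contribution

Let $Q=(XX^{\mathsf T}+\lambda I)^{-1/2}X$. The *effective dimension* is $d_\lambda=\|Q\|_F^2\le\operatorname{rank}(X)$. For $k\ge1$ and $0<\rho<1$, let $\mathcal I(k,\rho)$ be the set of inputs with $d_\lambda\le k$ and $\|y-p^*\|\ge\rho\sqrt n$. Put

$$\Gamma=\min\{\sqrt n,\,1/\rho\}\,\log(e/\rho).$$

We show that fitting the model to $XS$, where $S\in\mathbb R^{d\times s}$, achieves eqn. (2) under two structural conditions:

$$\|QSS^{\mathsf T}Q^{\mathsf T}-QQ^{\mathsf T}\|\le\tfrac12, \tag{4}$$

$$\|QSS^{\mathsf T}\beta^*-Q\beta^*\|\le\frac{\varepsilon}{\sqrt{2\Gamma}}\,\|\beta^*\|. \tag{5}$$

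A Gaussian sketch meets both with $s=O(k\Gamma/\varepsilon^2)$. Our main result is that the factor $\Gamma$ cannot be removed. In summary:

- **A lower bound for arbitrary estimators (Theorem 1).** Any algorithm that accesses $X$ through products $Xv$ needs $\Omega(k\Gamma/\varepsilon^2)$ products if $k\le n^{1-\alpha}$, and $\Omega(k\Gamma/(\varepsilon^2\log k))$ in general. This covers every oblivious sketch followed by any post-processing, and it applies to the weaker requirement (3).
- **A matching upper bound (Theorem 2, Corollary 3).** The complexity is $\Theta(k\Gamma/\varepsilon^2)$ for $k\le n^{1-\alpha}$. Over all inputs with discrepancy at least one, it lies between $\Omega(n^{3/2}/\varepsilon^2)$ and $O(n^{3/2}\log n/\varepsilon^2)$. As $\rho\to0$ it is unbounded, so no function of $n$ and $\varepsilon$ alone suffices.
- **The error of leverage score sampling (Theorem 4).** Sampling features by exact leverage scores and refitting has worst-case relative error $\Theta(\sqrt{k\Gamma/s})$ for large $s$. Here there is no logarithmic gap, even for $k=n$.

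The linearized error of a Gaussian sketch is already small at $s=O(n\log(e/\rho)/\varepsilon^2)$ (Remark 8), so the exponent $3/2$ is a nonlinear effect. We build data sets in which rows of large norm act as one-sided constraints. They turn many small zero-mean sketching errors into one bias, which a few other rows amplify.

### 1.2 Prior Work

Row sampling for logistic regression has mostly been analyzed through the loss function [10, 11]. The requirement (2) comes from [2]. We use none of that paper's results, and Appendix B explains why its $O(d/\varepsilon^2)$ bound for $n\gg d$ does not hold as stated.

The closest work on feature sketching is by Zhang et al. [17]. They solve the same sketched problem and recover $\beta^*$ to relative error $\varepsilon$ from $\tilde O(\operatorname{rank}(X)/\varepsilon^2)$ projections and one product with $X^{\mathsf T}$. Our upper bound follows their method of comparing dual optimality conditions, and condition (4) is of the type used for ridge regression in [3]. Yang et al. [16] recover dual solutions under sparsity assumptions. Lacotte and Pilanci [7] prove lower bounds for two particular estimators of $\beta^*$ under oblivious sketches. Dexter et al. [4] bound the coefficient error of a given projection from both sides. To our knowledge, no earlier work gives a lower bound for eqn. (2) or (3) under feature sketching.

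Our lower bound treats sketching as the estimation of a functional of a covariance matrix. Liu and Schäfer [9] take a functional estimation view to debias sketched ridge regression. We use the method of two composite hypotheses for nonsmooth functionals [1, 8], and Lemma 7(a) is a variant of the lower bound of Cai and Low [1] for the $\ell_1$ norm. Lemma 7(b) uses the fact that noise hides the cosets of a linear code, an idea due to Wyner [15]. Removing adaptivity by rotation invariance is standard for matrix-vector queries; see [12].

### 1.3 Notations

We write $X_{i*}$ and $X_{*j}$ for rows and columns, and $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive absolute constants unless a dependence on $\alpha$ is indicated. Let $r_i=|y_i-p_i^*|$ and $\psi(t)=\log\frac{1-t}{t}$.

Multiplying row $i$ by $(2y_i-1)/\sqrt\lambda$ reduces any input to one with $y=\mathbf 1$ and $\lambda=1$. It preserves $r$, $d_\lambda$, the column norms of $Q$ and conditions (4) and (5). We work in this normalization in Sections 3–6. Optimality in eqn. (1) then gives

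$$\beta^*=X^{\mathsf T}r,\qquad XX^{\mathsf T}r=\psi(r). \tag{6}$$

We also use a standard estimate [14, Theorem 4.6.1]. If $Z\in\mathbb R^{a\times N}$, with $N\ge a$, has independent standard Gaussian or uniform $\pm1$ entries, then with probability at least $0.99$,

$$\|ZZ^{\mathsf T}/N-I\|\le C\sqrt{a/N}. \tag{7}$$

## 2 Our Approach

### 2.1 Constructing the Sketching Matrix $S$

A *Gaussian sketch* has independent $N(0,1/s)$ entries. A *sampling sketch* has independent columns, each equal to $e_j/\sqrt{s\pi_j}$ with probability $\pi_j$. We require $\pi_j\ge\|Q_{*j}\|^2/k$. Ridge leverage scores satisfy this with $k=d_\lambda$, and ordinary column leverage scores satisfy it with $k=\operatorname{rank}(X)$.

> **Algorithm 1 (feature-sketched logistic regression).** Solve eqn. (1) with $XS$ in place of $X$, obtaining $\hat\beta\in\mathbb R^s$. Return $\hat p=\sigma(XS\hat\beta)$.

For the lower bound we allow much more. An *$s$-query algorithm* knows $y,\lambda,k,\rho$ and observes $Xv_1,\dots,Xv_s$. It may choose each $v_t\in\mathbb R^d$ randomly and adaptively, and its computation is unrestricted.

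### 2.2 Main Results

**Theorem 1.** *There are constants $c,C$ with the following property. Let $C\le k\le n$, let $0<\rho,\varepsilon\le1/C$, and let $d\ge Ck\Gamma/\varepsilon^2$. Fix any $y$ and $\lambda$. Suppose an $s$-query algorithm achieves eqn. (3) with probability at least $2/3$ on every input in $\mathcal I(k,\rho)$ of rank at most $k$. Then*

$$s\ge\frac{c\,k\Gamma}{\varepsilon^2\log k}.$$

*If $k\le n^{1-\alpha}$ for some $\alpha\in(0,1)$, then $s\ge c_\alpha k\Gamma/\varepsilon^2$, where $c_\alpha>0$ depends only on $\alpha$.*

**Theorem 2.** *Let the input lie in $\mathcal I(k,\rho)$ and let $0<\varepsilon\le1$. If $S$ satisfies eqns. (4) and (5), then Algorithm 1 achieves eqn. (2).*

Section 5 shows that both conditions hold with probability $0.9$ for a Gaussian sketch with $s=O(k\Gamma/\varepsilon^2)$, and for a sampling sketch with $s=O(k\Gamma/\varepsilon^2+k\log 2k)$. Algorithm 1 with a Gaussian sketch is an $s$-query algorithm, which gives the following.

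**Corollary 3.** *In the range of Theorem 1, with $k\le n^{1-\alpha}$, the query complexities of eqns. (2) and (3) on $\mathcal I(k,\rho)$ are both $\Theta_\alpha(k\Gamma/\varepsilon^2)$.*

Exact leverage scores depend on all of $X$, so Theorem 1 does not cover them. The next result does, for Algorithm 1.

**Theorem 4.** *There are constants $c,C$ with the following property. Let $C\le k\le n$, $0<\rho\le1/C$ and $s\ge Ck\Gamma$. There is an input in $\mathcal I(k,\rho)$, of rank at most $k$, on which Algorithm 1 gives*

$$\|y-\hat p\|\ge\Big(1+c\sqrt{k\Gamma/s}\Big)\|y-p^*\|$$

*with probability at least $0.9$. This holds for Gaussian sketches and for sampling by exact column leverage scores.*

**Remark 5.** The query model excludes products with $X^{\mathsf T}$. Some such restriction is necessary, since $2n$ two-sided products determine $XX^{\mathsf T}$ and hence $p^*$.

## 3 Proof of Theorem 1

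Call $(K,h)$ *admissible* if

$$K=\{z\in\mathbb R^m:\langle a_j,z\rangle\ge0,\ j=1,\dots,J\}$$

with $J\le n/4$, and $h$ is a unit vector with $\langle a_j,h\rangle>0$ for all $j$. We rescale the $a_j$ so that $\langle a_j,h\rangle=1$. Let $\Pi$ be the Euclidean projection onto $K$, and put

$$F(z)=\langle h,\Pi z\rangle.$$

This function is $1$-Lipschitz and positively homogeneous. We index $\mathbb R^{m+1}$ by $0,\dots,m$ and write $v=(v_0,v')$. For a matrix $E$ of order $m+1$, let $\theta_E=(Ee_0)'$.

Our first lemma shows that the discrepancy can be made to evaluate $F$, amplified by a factor of order $\sqrt\Gamma$.

**Lemma 6.** *Let $(K,h)$ be admissible, and let $\kappa>0$ be smaller than a suitable absolute constant. Suppose $\min\{\sqrt n,1/\rho\}\ge\kappa^{-4}$ and $0<\gamma\le\kappa/\sqrt\Gamma$. There are $B\in\mathbb R^{n\times(m+1)}$, $R\ge\rho\sqrt{2n}$ and $b\asymp\sqrt{\kappa\Gamma}$ with the following property. Whenever $XX^{\mathsf T}=B(I+E)B^{\mathsf T}$ with $E$ symmetric and $\|E\|\le\gamma$,*

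$$\frac{\|r\|^2}{R^2}=1+b\big(F(\theta_E)+O(\kappa\gamma)\big). \tag{8}$$

*In particular, $R^2/2\le\|r\|^2\le2R^2$, and so $\|r\|\ge\rho\sqrt n$.*

*Proof.* Set

$$q=\min\{\rho\sqrt n,\tfrac14\},\qquad P=\lceil\rho^2n/q^2\rceil,\qquad \eta=\sqrt{\kappa/(Pq)}.$$

Then $\rho^2n\le Pq^2\le2\rho^2n$ and $\rho/q\le4\kappa^4$. We use three groups of rows.

| group $i$ | size $N_i$ | reference residual $q_i$ | slope $\eta_i$ |
|---|---|---|---|
| 0 | $n-J-3P$ | $2\rho$ | $0$ |
| 1 | $P$ | $q$ | $-\eta$ |
| 2 | $2P$ | $q/2$ | $\eta$ |

Put $A_i=N_iq_i\psi(q_i)$, $A=(A_0+A_1+A_2)^{1/2}$ and $R^2=\sum_iN_iq_i^2$. The matrix $B$ has $N_i$ rows equal to $(\psi(q_i)/A,\ \eta_ih)$ for each $i$. Its other $J$ rows, called *gates*, are $(0,Ma_j)$, where $M$ is chosen below.

For small $\kappa$ we have $N_0\ge n/2$, so $2\rho^2n\le R^2\le7\rho^2n$. Also $0<\psi(q_i)\le\psi(q_0)$, which gives

$$\frac{A_1+A_2}{A_0}\le\frac{2Pq}{n\rho}\le\frac{4\rho}{q}\le\kappa.$$

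Hence $A^2\asymp n\rho\log(e/\rho)$ and $\eta^2A^2\asymp\kappa\Gamma$. Define $\bar\tau=4\gamma\eta A$. Since $\gamma\le\kappa/\sqrt\Gamma$ and $\Gamma\ge\kappa^{-4}$,

$$\bar\tau\le\kappa,\qquad\gamma\le\kappa\bar\tau. \tag{9}$$

*Step 1: the gates act as constraints.* Let $u=B^{\mathsf T}r$ and $v=(I+E)u$. By eqn. (6), $Bv=\psi(r)$. The rows of group $i$ therefore share one residual, which we write as $q_i(1+x_i)$. Then

$$u'=\zeta h+\nu,\qquad \zeta=\eta Pq\,(x_2-x_1),\qquad \nu=M\sum_{\text{gates}}r_ja_j.$$

All residuals lie in $(0,1)$, so $|\zeta|\le2P\eta$. Since $t\psi(t)\le\sqrt t$ on $(0,1)$, we also have $\frac12\|u\|^2\le\langle u,v\rangle=\sum_ir_i\psi(r_i)\le n$. It follows that

$$M\sum_{\text{gates}}r_j=\langle h,u'\rangle-\zeta\le\sqrt{2n}+2P\eta.$$

We can thus fix $M$, independently of $E$, so large that every gate residual is below $1/2$ and

$$\sum_{\text{gates}}r_j^2\le\kappa\bar\tau\rho^2n,\qquad \langle\nu,v'\rangle=\sum_{\text{gates}}r_j\psi(r_j)\le(\kappa\gamma A)^2. \tag{10}$$

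A value polynomial in $n,1/\rho,1/\gamma,1/\kappa$ suffices. Each gate has $M\langle a_j,v'\rangle=\psi(r_j)>0$, so $v'\in K$.

*Step 2: $u$ and $v$ are close to $Ae_0$.* Let $r^0$ equal $q_i$ on group $i$ and $0$ on the gates. Then $B^{\mathsf T}r^0=Ae_0$. The vector $z^0=B(Ae_0)$ equals $\psi(q_i)$ on group $i$ and $0$ on the gates. Since $\psi$ is decreasing, only gates contribute positively to the middle expression in

$$\langle u-Ae_0,\ v-Ae_0\rangle=\langle r-r^0,\ \psi(r)-z^0\rangle\le(\kappa\gamma A)^2.$$

Now $v-Ae_0=(I+E)(u-Ae_0)+AEe_0$. With $D=\|u-Ae_0\|$, we obtain $(1-\gamma)D^2-\gamma AD\le(\kappa\gamma A)^2$. Therefore

$$\|u-Ae_0\|\le2\gamma A,\qquad\|v-Ae_0\|\le4\gamma A. \tag{11}$$

In particular, $\tau=\eta\langle h,v'\rangle$ satisfies $|\tau|\le\bar\tau$.

*Step 3: the discrepancy measures $\tau$.* Write the entry of $Bv$ in group $i$ as $\psi(q_i)+\Delta_i$. Then

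$$\Delta_1=\frac{\psi(q_1)}{\psi(q_0)}\Delta_0-\tau,\qquad \Delta_2=\frac{\psi(q_2)}{\psi(q_0)}\Delta_0+\tau,\qquad 1+x_i=\frac1{q_i+(1-q_i)e^{\Delta_i}}. \tag{12}$$

Since $Au_0=\sum_iA_i(1+x_i)$, eqn. (11) gives $|\sum_iA_ix_i|\le2\gamma A^2$. If $\Delta_0\ge0$, then $x_0\le0$ and $x_1,x_2\le2\bar\tau$. If $\Delta_0\le0$, then $x_0\ge0$ and $x_1,x_2\ge-2\bar\tau$. In both cases,

$$A_0|x_0|\le2\gamma A^2+2\bar\tau(A_1+A_2).$$

By eqn. (9), $x_0=O(\kappa\bar\tau)$, and then $\Delta_0=O(\kappa\bar\tau)$ by eqn. (12). Expanding eqn. (12) and using $\bar\tau^2\le\kappa\bar\tau$, we get

$$x_1=(1-q)\tau+O(\kappa\bar\tau),\qquad x_2=-(1-q/2)\tau+O(\kappa\bar\tau).$$

Summing the squared residuals, with eqn. (10) for the gates, gives

$$\|r\|^2=R^2+Pq^2\big(1-\tfrac32q\big)\tau+O(\kappa\bar\tau\rho^2n). \tag{13}$$

We also obtain $\zeta=O(\eta Pq\bar\tau)=O(\kappa\gamma A)$.

*Step 4: $\tau$ measures $F(\theta_E)$.* Write $v'=w+\nu$, where $w=(Eu)'+\zeta h$. Since $v'\in K$, we have $\langle w-\Pi w,\ v'-\Pi w\rangle\le0$. Since $\Pi w\in K$, we have $\langle\nu,\Pi w\rangle\ge0$. Hence

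$$\|v'-\Pi w\|^2=\langle w-\Pi w,\ v'-\Pi w\rangle+\langle\nu,\ v'-\Pi w\rangle\le\langle\nu,v'\rangle\le(\kappa\gamma A)^2.$$

By eqn. (11), $\|w-A\theta_E\|\le2\gamma^2A+|\zeta|=O(\kappa\gamma A)$. Thus

$$\tau=\eta A\big(F(\theta_E)+O(\kappa\gamma)\big).$$

Substituting in eqn. (13) proves eqn. (8), with $b=Pq^2(1-\frac32q)\eta A/R^2$. The last assertion holds because $|F(\theta_E)|\le\gamma$ and $b\gamma=O(\kappa^{3/2})$. $\square$

The next lemma supplies cones for which $F$ is hard to estimate under Gaussian noise. It is proved in Appendix A.

**Lemma 7.** *There is an absolute constant $c_0>0$ such that the following holds for $C\le k\le n$, with*

- *(a) $\Lambda=20\log k$, or*
- *(b) $\Lambda$ depending only on $\alpha$, if $k\le n^{1-\alpha}$.*

*There are an admissible pair $(K,h)$ in dimension $m\le k-1$, a number $\phi$, and distributions $\mu_+,\mu_-$ on $\mathbb R^m$ such that:*

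1. *for $\vartheta\sim\mu_\pm$, with probability at least $0.99$, $\|\vartheta\|\le1$ and $\pm(F(\vartheta)-\phi)\ge c_0$;*
2. *for $\varsigma^2\ge\Lambda/k$, the two convolutions $\mu_\pm*N(0,\varsigma^2I)$ are within $0.02$ in total variation.*

**Proof of Theorem 1.** Take the objects of Lemma 7. Apply Lemma 6 with a small absolute constant $\kappa$ and with $\gamma=C_1\varepsilon/\sqrt\Gamma$. We choose $\kappa$ first, then $C_1$, and finally the constant $C$ of the theorem, large enough that the hypotheses of Lemma 6 hold.

Draw $\vartheta$ from $\mu_+$ or $\mu_-$. Independently draw a standard Gaussian matrix $Z\in\mathbb R^{(m+1)\times d}$. Put

$$\theta=\frac\gamma4\vartheta,\qquad T=\begin{pmatrix}1&0\\ \theta&I\end{pmatrix},\qquad X=\frac{BTZ}{\sqrt d}.$$

Then $\operatorname{rank}(X)\le k$, and $XX^{\mathsf T}=B(I+E)B^{\mathsf T}$ with $I+E=T(ZZ^{\mathsf T}/d)T^{\mathsf T}$.

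*An accurate algorithm distinguishes the two cases.* By eqn. (7) and the bound on $d$, we have $\|ZZ^{\mathsf T}/d-I\|\le\kappa\gamma/4$ with probability at least $0.99$. Assume this event and the event in Lemma 7(1).

The matrix $TT^{\mathsf T}-I$ has first column $(0,\theta)$ and norm at most $\|\theta\|+\|\theta\|^2\le\gamma/2$. It differs from $E$ by at most $\kappa\gamma/2$ in norm. So $\|E\|\le\gamma$ and $\|\theta_E-\theta\|\le\kappa\gamma$. By Lemma 6, the input lies in $\mathcal I(k,\rho)$, and every $\hat R$ satisfying eqn. (3) obeys

$$\left|\frac{\hat R^2/R^2-1}{b}-\frac\gamma4F(\vartheta)\right|\le O(\kappa\gamma)+\frac{6\varepsilon}{b}<\frac{c_0\gamma}4.$$

The last inequality holds for small $\kappa$ and large $C_1$, because $b\asymp\sqrt{\kappa\Gamma}$. Comparing $(\hat R^2/R^2-1)/b$ with $\gamma\phi/4$ therefore identifies each case with probability at least $0.98\cdot\frac23>0.65$. The two laws of the output are thus at least $0.3$ apart in total variation.

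*Few queries cannot distinguish them.* We may assume that $s\le d$. We may also assume that the queries are orthonormal, since the answer on the span of earlier queries is known.

Condition on $\theta$ and the algorithm's coins. Each $v_t$ is then determined by $Zv_1,\dots,Zv_{t-1}$. By rotation invariance, $Zv_t$ is standard Gaussian and independent of these vectors. The algorithm can therefore be simulated, without knowing $\theta$, from $s$ independent samples

$$TZv_t=(g_t,\ g_t\theta+\xi_t),\qquad g_t\sim N(0,1),\quad\xi_t\sim N(0,I_m).$$

The law of $g=(g_1,\dots,g_s)$ does not depend on $\theta$. Given $g$, the least squares estimate of $\theta$ is a sufficient statistic. After multiplication by $4/\gamma$, it is distributed as $\vartheta+N(0,\varsigma^2I)$ with $\varsigma^2=16/(\gamma^2\|g\|^2)$.

By Markov's inequality, $\|g\|^2\le100s$ with probability at least $0.99$. If $s\le0.16\,k/(\Lambda\gamma^2)$, then Lemma 7(2) shows that the two laws of the output are within $0.03$, a contradiction. Hence

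$$s>\frac{0.16\,k\Gamma}{C_1^2\Lambda\varepsilon^2}.$$

The two values of $\Lambda$ give the two claims. $\square$

## 4 Proof of Theorem 2

Let $G=XX^{\mathsf T}$ and $\hat G=XSS^{\mathsf T}X^{\mathsf T}$. Let $\hat r=\mathbf 1-\hat p$ and $\delta=\hat r-r$. Eqn. (6) for the two problems gives

$$\hat G\delta+\psi(r)-\psi(\hat r)=X(I-SS^{\mathsf T})\beta^*. \tag{14}$$

Put $D=\langle\delta,\psi(r)-\psi(\hat r)\rangle$, $w=(G+I)^{1/2}\delta$ and $g=Q(I-SS^{\mathsf T})\beta^*$. Since $-\psi'\ge4$, we have $D\ge4\|\delta\|^2$. Eqn. (4) gives $\delta^{\mathsf T}(\hat G+I)\delta\ge\frac12\|w\|^2$. Taking the inner product of eqn. (14) with $\delta$ yields

$$\tfrac12\|w\|^2+\tfrac34D\le\langle w,g\rangle\le\tfrac12\|w\|^2+\tfrac12\|g\|^2.$$

By eqn. (5), $D\le\|g\|^2\le\varepsilon^2\|\beta^*\|^2/(2\Gamma)$.

Let $\rho_*=\|r\|/\sqrt n\ge\rho$. The function $t\log(e/t)$ is concave and increasing on $(0,1]$, so

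$$\|\beta^*\|^2=\sum_ir_i\psi(r_i)\le\sum_ir_i\log(e/r_i)\le n\rho_*\log(e/\rho_*). \tag{15}$$

Put $x=\|\delta\|/\|r\|$. Every entry of $r$ and $\hat r$ is at most $(1+x)\min\{1,\rho_*\sqrt n\}$. Since $-\psi'(t)\ge1/t$,

$$\|\delta\|^2\le(1+x)\min\{1,\rho_*\sqrt n\}\,D.$$

Divide by $\|r\|^2=\rho_*^2n$, and use eqn. (15) and the fact that $\Gamma$ decreases in $\rho$. This gives $x^2/(1+x)\le\varepsilon^2/2$. The left side increases in $x$ and is at least $\varepsilon^2/2$ at $x=\varepsilon$. Hence $x\le\varepsilon$. $\square$

## 5 Satisfying the Structural Conditions

For a fixed matrix $Y$ and vector $\beta$, a Gaussian sketch satisfies

$$\mathbb E\|Y(SS^{\mathsf T}-I)\beta\|^2=\frac{\|Y\|_F^2\|\beta\|^2+\|Y\beta\|^2}{s}\le\frac{2\|Y\|_F^2\|\beta\|^2}{s}. \tag{16}$$

For a sampling sketch, the variance computation of randomized matrix multiplication [5] gives

$$\mathbb E\|Q(SS^{\mathsf T}-I)\beta\|^2\le\sum_{j:\pi_j>0}\frac{\|Q_{*j}\|^2\beta_j^2}{s\pi_j}\le\frac ks\|\beta\|^2.$$

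### 5.1 Sample Complexity

By Markov's inequality, either sketch violates eqn. (5) with probability at most $4k\Gamma/(s\varepsilon^2)$.

For eqn. (4), let $\Sigma=QQ^{\mathsf T}$, so that $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le k$. In the Gaussian case, $\hat\Sigma=QSS^{\mathsf T}Q^{\mathsf T}$ is the sample covariance of $s$ draws from $N(0,\Sigma)$. By [6],

$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/s}+\operatorname{tr}\Sigma/s\Big).$$

So $s=O(k)$ gives eqn. (4) with probability $0.95$.

In the sampling case we use the matrix Bernstein inequality [13, Theorem 7.7.1]. For independent centered symmetric matrices with $\|Y_t\|\le L$ and $\sum_t\mathbb EY_t^2\preceq V$, and for $x\ge\|V\|^{1/2}+L/3$, it gives

$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Lx/3}\Big).$$

For $\hat\Sigma-\Sigma$ we may take $L=k/s$ and $V=(k/s)(\Sigma+e_1e_1^{\mathsf T})$. For $s\ge Ck$, eqn. (4) then fails with probability at most $8(k+1)e^{-cs/k}$. This proves the sample sizes stated after Theorem 2.

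**Remark 8.** Linearizing eqn. (14) gives $\delta_{\rm lin}=(G+W^{-1})^{-1}X(I-SS^{\mathsf T})\beta^*$, where $W=\operatorname{diag}(r_i(1-r_i))$. We have $\|(G+W^{-1})^{-1}X\|_F^2\le\operatorname{tr}W\le n\rho_*$. For a Gaussian sketch, eqns. (15) and (16) then give

$$\mathbb E\|\delta_{\rm lin}\|^2\le\frac{2n\log(e/\rho)}s\,\|r\|^2.$$

For $k=n$ and $\rho=n^{-1/2}$, Theorem 4 shows that the true squared error can exceed this bound by a factor of order $\sqrt n$.

## 6 Proof of Theorem 4

Let $m=\min\{k-1,\lfloor n/4\rfloor\}$. Take $K$ to be the nonnegative orthant and $h=\mathbf 1/\sqrt m$, so that

$$F(z)=m^{-1/2}\sum_i\max\{z_i,0\}.$$

Let $\gamma=C_2\sqrt{m/s}$, with $C_2$ large enough for eqn. (7). Take $B$ from Lemma 6, with a small absolute constant $\kappa$. The lemma applies once the constant $C$ of the theorem is large, and this $B$ has full column rank.

Let $H$ have all $2^{m+1}$ sign vectors as its columns, scaled so that $HH^{\mathsf T}=I$. Put $X=BH$. Lemma 6 with $E=0$ shows that this input lies in $\mathcal I(k,\rho)$, and all its column leverage scores are equal.

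For either sketch, $HS=Z/\sqrt s$, where $Z$ has independent sign or Gaussian entries. The sketched Gram matrix is therefore $B(I+E)B^{\mathsf T}$ with $E=ZZ^{\mathsf T}/s-I$. With probability at least $0.98$, we have $\|E\|\le\gamma$ and $\|Z_{0*}\|\ge\sqrt s/2$.

Given $Z_{0*}$, the entries of $\theta_E$ are independent and symmetric, with standard deviation $\varsigma=\|Z_{0*}\|/s$. Their mean absolute value is at least $\varsigma/\sqrt2$, by Khintchine's inequality in the case of signs. Their positive parts thus have mean at least $\varsigma/3$. By Chebyshev's inequality, $F(\theta_E)\ge\sqrt m\,\varsigma/4$ with probability at least $1-144/m$.

So with probability at least $0.9$, we have $\|E\|\le\gamma$ and $F(\theta_E)\ge\gamma/(8C_2)$. Applying eqn. (8) to $XS$ and to $X$ gives

$$\frac{\|\hat r\|^2-\|r\|^2}{R^2}\ge b\gamma\Big(\frac1{8C_2}-O(\kappa)\Big)\ge c\sqrt{k\Gamma/s}.$$

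Both norms are within a factor $\sqrt2$ of $R$, and the theorem follows. $\square$

## 7 Conclusion and Future Work

The guarantees proposed in [2] can be achieved by feature sketching when $n\ll d$, but the sketch must be larger by a factor $\Gamma$, which grows as the model fits better. For $k\le n^{1-\alpha}$, no oblivious sketch, adaptive query rule or debiasing step improves on a Gaussian sketch by more than a constant depending on $\alpha$.

Two questions remain. For $k=n^{1-o(1)}$, our bounds for arbitrary estimators differ by a factor $\log k$. Polynomial approximation saves such a factor for the $\ell_1$ norm [1], and it may do so here. It is also open how much can be gained by selection rules that inspect all of $X$ but not the labels.

## Appendix A: Proof of Lemma 7

Adding independent noise cannot increase total variation, so in each part it suffices to check property 2 at the smallest noise level.

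**Proof of Part (a).** Use the orthant of Section 6, for which $m\ge k/5$. Let $f_+$ be the density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $\hat f_+$ is a multiple of the fourfold convolution of the indicator of $[-\frac14,\frac14]$. It is therefore nonnegative, continuously differentiable and supported on $[-1,1]$.

Since $\hat f_+(2)=0$, the function $f_-(x)=f_+(x)(1+\cos2x)$ is also a density. Both densities are symmetric and have finite variance. Moreover,

$$\hat f_-(\omega)-\hat f_+(\omega)=\tfrac12\big(\hat f_+(\omega-2)+\hat f_+(\omega+2)\big)$$

is nonnegative, nonzero and supported on $1\le|\omega|\le3$. The identity $|x|=\frac1\pi\int(1-\cos\omega x)\,\omega^{-2}\,d\omega$ now gives $\int|x|f_+>\int|x|f_-$.

Let $\mu_\pm$ be the law of $\xi/(C_3\sqrt m)$, where $\xi$ has independent entries with density $f_\pm$. Here $C_3\ge1$ is a constant whose square exceeds both variances. Then $F(\vartheta)=(C_3m)^{-1}\sum_i\max\{\xi_i,0\}$, and property 1 follows from the law of large numbers for large $k$.

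Noise of variance $\Lambda/k$ on $\vartheta$ corresponds to noise of variance at least $v=4\log k$ on $\xi$. Let $D=(f_--f_+)*N(0,v)$. By Cauchy–Schwarz and Plancherel,

$$\|D\|_{L^1}\le C\big(\|\hat D\|_{L^2}+\|\hat D'\|_{L^2}\big)\le C(1+v)e^{-v/2}=O(k^{-2}\log k).$$

Summing over the $m\le k$ coordinates proves property 2 for large $k$. $\square$

**Proof of Part (b).** Let $j=\lceil\alpha\log_2k\rceil$, $\ell=32j$ and $L=\lfloor(k-1)/(\ell+1)\rfloor$. For large $k$ we have $L\ell\ge k/2$.

*The code.* Let $\mathcal C$ be the subgroup of $\{\pm1\}^\ell$ generated by $j$ uniformly random elements. Call a nonempty set $I\subseteq[\ell]$ a *check* if $\prod_{i\in I}c_i=1$ for all $c\in\mathcal C$. Each nonempty set is a check with probability $2^{-j}$. There are at most $(512e)^{\ell/512}<2^j$ sets of size at most $\ell/512$. We can therefore fix $\mathcal C$ so that every check has size greater than $\ell/512$.

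For uniform $a\in\{\pm1\}^\ell$ and fixed $c$, Hoeffding's inequality gives $\mathbb P(\langle a,c\rangle>\ell/4)\le e^{-j}$. Since $|\mathcal C|\le2^j$, some $a$ has $\langle a,c\rangle\le\ell/4$ for all $c\in\mathcal C$. Every element of the coset $a\mathcal C$ has the same property.

*The cone.* Define

$$K_0=\big\{(z,t)\in\mathbb R^\ell\times\mathbb R:\ t\ge\langle c,z\rangle/\sqrt\ell\ \text{ for all }c\in\mathcal C\big\}.$$

Let $K=K_0^L$, and let each of the $L$ blocks of $h$ be $(0,1)/\sqrt L$. There are at most $L2^j\le k^{1+\alpha}/16\le n/4$ inequalities, so $(K,h)$ is admissible.

Let $\vartheta$ have independent blocks $(x/\sqrt\ell,0)/\sqrt L$. Under $\mu_+$ the vector $x$ is uniform on $\mathcal C$, and under $\mu_-$ it is uniform on $a\mathcal C$. Then $\|\vartheta\|=1$. The value $F(\vartheta)$ is the average, over blocks, of the last coordinate of the projection of $(x/\sqrt\ell,0)$ onto $K_0$.

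If $x\in\mathcal C$, projecting onto the single halfspace indexed by $c=x$ gives $(x/(2\sqrt\ell),\frac12)$. This point lies in $K_0$, so it is the projection onto $K_0$. If $x\in a\mathcal C$, then $(x/\sqrt\ell,\frac14)\in K_0$, so the projection moves the point by at most $\frac14$. Thus $F=\frac12$ under $\mu_+$ and $F\le\frac14$ under $\mu_-$, which proves property 1.

*The noise.* The last coordinate of each block carries no information. After rescaling, the others are $Y=\omega x+N(0,I_\ell)$, where $\omega^2=1/(L\ell\varsigma^2)\le2/\Lambda$.

Let $\mathcal U$ be the law of $Y$ when $x$ is uniform on the whole cube. For fixed $x$, the density of $Y$ with respect to $\mathcal U$ is $\prod_i(1+x_i\tanh\omega Y_i)$. Averaging over either coset gives

$$1+\sum_{\text{checks }I}\pm\prod_{i\in I}\tanh\omega Y_i.$$

Under $\mathcal U$ the variables $\tanh\omega Y_i$ are independent and centered. For $\Lambda\ge4$, their variance is at most $\omega^2(1+\omega^2)\le4/\Lambda$. The $\chi^2$-divergence of either block law from $\mathcal U$ is therefore at most

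$$2^\ell(4/\Lambda)^{\ell/512}=\big(2^{32}(4/\Lambda)^{1/16}\big)^j.$$

Choose $\Lambda$ so that the base is at most $10^{-4}2^{-1/\alpha}$. The divergence is then at most $10^{-4}/k$ per block, and at most $e^{10^{-4}}-1$ for all $L$ blocks together. Each of the two laws is thus within $0.01$ of $\mathcal U^{\otimes L}$ in total variation, which proves property 2. $\square$

## Appendix B: A Note on the Regime $n\gg d$

Section 3 of [2] uses $\min_{z\ne0}\|U^{\mathsf T}z\|/\|z\|=1$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns. For $n>d$ this minimum is $0$. The following example shows that the stated sample size also fails.

Take $d=1$, no penalty and $n=8N+2$. Use $8N$ rows equal to $1$ with label $1$, and two rows equal to $N$ with labels $0$ and $1$. The score equation is $8\sigma(-\beta)=\tanh(N\beta/2)$, so $p_i^*\to7/8$ on the unit rows as $N\to\infty$.

The unit rows have total leverage $O(1/n)$. Suppose $s\to\infty$ and $s=o(n)$. With probability tending to one, a leverage score sample contains both large rows and no others. Then $|\hat\beta|\le(\log s)/N$, so $\hat p_i\to1/2$ on the unit rows. Consequently $\|\hat p-p^*\|/\|y-p^*\|\to3$ in probability.
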